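\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xs}{\mathsf{X}}
\newcommand{\As}{\mathsf{A}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Am}{\mathcal{A}}
\newcommand{\Yf}{\mathcal{Y}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Nn}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}

\title{Sharp Truncation Thresholds for Online Variational Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

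\begin{document}
\maketitle

\begin{abstract}
This article determines how far gradients must be backpropagated through time when a recurrent variational smoother is trained online. We study the algorithm of Chagneux et al.\ (2026) near a parameter at which the variational family is exact. The answer is governed by the maximal correlation $\rho$ of two consecutive hidden states given the past observations. If only the recurrent map is trained, depth $k$ is stable for every identifiable parameterization when $\rho^{2(k-1)}<4(1-\rho^2)$, and this is sharp. For a single step the threshold is $\rho=\sqrt3/2$. If the backward potentials are trained too, no depth chosen from $\rho$ alone is safe. Omitting one subtraction from the update removes both obstructions: a single step then suffices for every $\rho<1$, and this fails if any positive fraction of the subtraction is kept. In the stable cases, on a compact state space, the Monte Carlo algorithm with a fixed, sufficiently large sample size converges locally to the exact smoother, at a geometric rate if the step size is constant.
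\end{abstract}

\section{Introduction}

We study inference in a \emph{state-space model} (SSM), in which a hidden Markov chain $(X_t)$ is seen through noisy observations $(Y_t)$ that arrive one at a time. Variational methods approximate the law of the hidden path by maximizing the \emph{evidence lower bound} (ELBO) over a parametric family. \citet{campbell} showed that this can be done online when the variational law is Markov backward in time. \citet{source} generate the factors of this law from a recurrent network $a_t=\Am^\phi(a_{t-1},Y_t)$, and move $\phi$ at each observation along the increment of the ELBO gradient. Their algorithm, \emph{Recursive Monte Carlo Variational Inference} (RMCVI), is motivated as stochastic ascent on the long-run average of the ELBO, called the \emph{contrast lower bound} (COLBO).

This interpretation assumes that $a_t$ is differentiated through its entire history. In practice, backpropagation is cut after a few steps. \citet[Appendix~E.1]{source} report that a window of length two works in a linear Gaussian experiment, that a shorter one fails, and that longer ones add little. Yet the filter has infinite memory, and the truncated update need not be the gradient of any objective. The general theory of truncated backpropagation relies on making the neglected terms small, so it does not say when such a short window works.

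In this paper, we ask which depth is needed for the exact smoother to attract the algorithm. The question has a sharp answer because the Jacobian of an exact filter is a conditional expectation, and the same conditional expectation determines the curvature of the COLBO. Let $\rho$ be the maximal correlation of $X_t$ and $X_{t+1}$ given the observations up to time $t$. Our contributions are the following.
\begin{itemize}
\item For the recurrent map, we prove that depth $k$ is stable whenever $\rho^{2(k-1)}<4(1-\rho^2)$, in any dimension and for any identifiable parameterization. Beyond this threshold we construct linear Gaussian and finite models in which the exact smoother repels the algorithm. If the backward potentials are also trained, such models exist for every $k$ and every $\rho\in(0,1)$.
\item We trace the instability to the terminal term of the ELBO gradient, which cancels between consecutive updates. If it is not cancelled, depth one is stable for every $\rho<1$, with the potentials trained jointly and at no extra cost. We also find the thresholds for partial cancellation.
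\item We prove local convergence of the Monte Carlo algorithm, with its changing parameters, at a fixed depth and a fixed sample size. Neither truncation nor self-normalization leaves an asymptotic bias. A small misspecification of the variational family causes a proportionally small error.
\end{itemize}
The results are local. As in the experiment quoted above, the model parameter is known. The map from $a_t$ to the variational filter is not trained, and Remark~\ref{rem:readout} shows that this restriction is necessary.

\section{Related work}

\emph{Online variational inference.} The importance sampling recursion and its truncation appear in \citet{chagneux24}. \citet{source} prove geometric ergodicity of the exact recursions at a frozen parameter, following the approach of \citet{mastrototaro}, and leave the Monte Carlo algorithm unanalysed. \citet{chagneux22} bound the smoothing error of a given backward family. To our knowledge, no convergence theorem is available for RMCVI, with or without truncation. Fitting the variational filter to a terminal term is not a new idea: \citet{campbell} do so with separate parameters at each time, and \citet{zhao} use a target built from the previous variational filter. What we identify is the effect of that term on truncation.

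\emph{Truncated backpropagation.} The method goes back to \citet{williams}, and \citet{tallec} show that it can diverge. \citet{miller} compare full and truncated training of contractive networks for long windows. \citet{aicher} prove convergence when the window keeps the relative gradient bias below one. The closest convergence result is that of \citet{masse}, which is local and online and requires windows that grow with time. Recently, \citet{schiller} studied the structure of the truncation error, and \citet{merin} gave empirical evidence for one-step gradients. These works treat general networks and give no sharp depth in terms of the model being filtered.

\emph{Stability of non-gradient recursions.} Pseudo-linear regression also discards a recurrent derivative, and converges under a positive real condition on the system \citep{ljung}. In temporal-difference learning, the analogous condition holds automatically because conditional expectation is a contraction \citep{tvr}. We use that idea too. It does not settle the present problem, since the COLBO measures errors in a norm that the filter need not contract. Our passage from the mean field to the iterates is an averaging argument in the tradition of \citet{bmp}. For particle-based recursive maximum likelihood, \citet{tadic} obtain convergence to a neighbourhood of the stationary points that shrinks with the sample size.

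\section{Model and background}

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a stationary SSM with state space $\Xs$, transition density $m$ with respect to a measure $\mu$, and emission density $g$. Write $\Yf_t=\sigma(Y_s:s\le t)$, and let $\pi_t$ be the density of $X_t$ given $\Yf_t$. The backward kernel $B_t$ has density
\[
b_{t-1|t}(x',x)\propto\pi_{t-1}(x)m(x,x'),
\]
and $\pi_tB_t$ is the law of $X_{t-1}$ given $\Yf_t$. We identify densities with measures. A backward kernel applied to a function of $(x,x')$ integrates out $x$.

Let $\Hs$ be the Hilbert space of square-integrable functions $f$ of $(X_0,(Y_s)_{s\le0})$ with $\E[f\mid\Yf_0]=0$, under the $L^2$ inner product $\langle\cdot,\cdot\rangle$. Define
\begin{equation}\label{eq:rho}
Bf=\E[f\mid X_1,\Yf_0],\qquad \rho=\sup\{\|Bf\|:f\in\Hs,\ \|f\|\le1\}.
\end{equation}
Thus $\rho$ is the maximal correlation of $X_0$ and $X_1$ given $\Yf_0$. It does not depend on the variational family.

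\paragraph{The variational family.} For $\phi\in\Phi\subset\R^p$, the variational filter and backward densities are
\begin{equation}\label{eq:family}
a_t=\Am^\phi(a_{t-1},Y_t)\in\As,\qquad q_t=q(a_t,\cdot),\qquad q_{t-1|t}(x',x)\propto q_{t-1}(x)\psi^\phi(x,x').
\end{equation}
This is the family of \citet{source} with a fixed readout $a\mapsto q(a,\cdot)$. We do not need it to be exponential. The recurrent map $\Am^\phi$ and the potential $\psi^\phi$ may share parameters in any way. We write $Q_t$ for the kernel with density $q_{t-1|t}$.

\begin{assumption}[Exactness]\label{ass:exact}
There is $\phi_*\in\Phi$ such that $\psi^{\phi_*}=m$ and, for all $a\in\As$ and all $y$,
\[
q(\Am^{\phi_*}(a,y),x')\propto g(x',y)\int q(a,x)m(x,x')\,\mu(\mathrm dx).
\]
\end{assumption}

We work in either of two settings. In both, $\Phi$ is a small open ball around $\phi_*$.

\begin{assumption}[Compact setting]\label{ass:compact}
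$\Xs$ is a compact metric space, $\mu$ is finite, and $\As$ is a bounded open convex subset of a Banach space.
\begin{itemize}
\item[(i)] The maps $a\mapsto\log q(a,\cdot)$ and $\phi\mapsto\log\psi^\phi$, with values in the Lipschitz functions on $\Xs$ and $\Xs^2$, and the map $(\phi,a)\mapsto\Am^\phi(a,y)$ are $C^2$. They and their first two derivatives are bounded, uniformly in $y$.
\item[(ii)] The values of $\Am$ lie in a closed set contained in $\As$, and $\sup_{\phi,a,y}\|\partial_a\Am^\phi(a,y)\|<1$.
\end{itemize}
\end{assumption}

Bounded potentials and a contractive recurrence are also used by \citet{source}. Here $B_t(x',\cdot)\ge\varepsilon\pi_{t-1}$ with $\varepsilon=\inf m/\sup m$. Comparing conditional variances gives $\|f\|^2-\|Bf\|^2\ge\varepsilon\|f\|^2$ on $\Hs$, so $\rho<1$. For example, let $\Xs$ be finite, with $\log m$ and $\log g$ bounded, and let $a$ be the vector of log-probabilities modulo constants, under the oscillation norm. The derivative of the Bayes update is then a backward kernel, of norm at most $1-\varepsilon$. Hence every perturbation of the Bayes update satisfying (i) is covered.

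\begin{assumption}[Linear Gaussian setting]\label{ass:gauss}
$m(x,\cdot)=\Nn(Fx,\Sigma_x)$ and $g(x,\cdot)=\Nn(Gx,\Sigma_y)$, where $F$ is stable and $\Sigma_x,\Sigma_y\succ0$. The state $a$ consists of the mean and covariance of the Gaussian law $q(a,\cdot)$. The covariance is either frozen at the steady-state filter covariance $P$, or ranges over a small neighbourhood of $P$. The new mean is affine in the old mean and $y$, the new covariance depends on neither, and $\log\psi^\phi$ is a quadratic polynomial. All coefficients are smooth in $\phi$ and, for $\Am^\phi$, in the old covariance.
\end{assumption}

For Gaussian vectors, maximal correlation equals the largest canonical correlation \citep{kr}. In this setting, therefore, $\rho=\|P_-^{-1/2}FP^{1/2}\|<1$, where $P_-=FPF^\top+\Sigma_x$.

\section{Truncated online variational learning}

\paragraph{The recursions.} Fix a depth $k\ge1$ and $a_0\in\As$, and set $h_0=\log q_0$ and $u_0=S_0=0$. At time $t\ge1$, apply \eqref{eq:family} with the current parameter $\phi_t$. Let $D_t$ and $E_t$ be the derivatives of $\Am$ in $a$ and in $\phi$ at $(\phi_t,a_{t-1},Y_t)$. The truncated score of $q_t$ is the $\R^p$-valued function
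\begin{equation}\label{eq:score}
S_t=\partial_a\log q(a_t,\cdot)\sum_{j=0}^{\min(k,t)-1}D_t\cdots D_{t-j+1}E_{t-j}.
\end{equation}
With $\ell_t(x,x')=\log\{m(x,x')g(x',Y_t)/q_{t-1|t}(x',x)\}$, the recursions of \citet{source} read, in centred form,
\begin{equation}\label{eq:rec}
\begin{aligned}
h_t&=Q_t(h_{t-1}+\ell_t),&\qquad u_t&=Q_tu_{t-1}+\Cov_{Q_t}\big(S_{t-1}+\nabla_\phi\log\psi^{\phi_t},\,h_{t-1}+\ell_t\big),\\
U_t&=q_tu_t,&\Gamma_t&=\Cov_{q_t}(S_t,\,h_t-\log q_t).
\end{aligned}
\end{equation}
For a constant parameter and $k=\infty$, the ELBO gradient is $U_t+\Gamma_t$. The term $U_t$ comes from the backward kernels, and the \emph{terminal term} $\Gamma_t$ comes from $q_t$.\footnote{The contribution of $-\log q_t$ to $\Gamma_t$ appears in the derivation of \citet[Appendix~B]{source} but not in their algorithms. It telescopes in their update, so it does not affect their mean field. We keep it throughout, since it makes the update vanish at the exact solution.} For $\kappa\in[0,1]$ we consider
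\begin{equation}\label{eq:update}
\phi_{t+1}=\phi_t+\gamma_tH_t,\qquad H_t=(U_t+\Gamma_t)-\big(U_{t-1}+(1-\kappa)\Gamma_{t-1}\big).
\end{equation}
The original update is $\kappa=0$. The choice $\kappa=1$ omits the subtraction of $\Gamma_{t-1}$.

The kernel $Q_t$ is built from $a_{t-1}$. Differentiating the last $\Delta$ applications of $\Am$ at time $t$ therefore gives it depth $k=\Delta-1$. At $\kappa=0$ the terminal terms telescope, so the depth used in them has no effect on the mean field. With this way of counting, $\Delta=2$ is the shortest window that gives the recurrent weights any drift.

\paragraph{Linearization of the mean field.} Let $(a_t^*)$ be the stationary solution of the recurrence at $\phi_*$, with derivatives $D_t^*$ and $E_t^*$. Define the one-step score and the score of the potential by
\[
\sigma=\partial_a\log q(a_0^*,X_0)E_0^*\in\Hs^p,\qquad r=\nabla_\phi\log\psi^{\phi_*}(X_0,X_1).
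\]
For $f\in\Hs$, let $Tf\in\Hs$ be $Bf-\E[Bf\mid\Yf_1]$ shifted back by one unit of time. Then
\begin{equation}\label{eq:TB}
\|Tf\|\le\|Bf\|\le\rho\|f\|.
\end{equation}
As shown in Appendix~\ref{app:lin}, the full and truncated scores of the filter are $z=\sum_{j\ge0}T^j\sigma$ and $v=z-T^kz$. Write $[f,f']=\E\Cov(f,f'\mid X_1,\Yf_0)$, and define the $p\times p$ matrix $J$ by
\begin{equation}\label{eq:J}
J_{il}=[v_i+r_i,\,z_l+r_l]+\kappa\langle v_i,z_l\rangle.
\end{equation}

\begin{proposition}\label{prop:lin}
Assume \ref{ass:exact}, and either \ref{ass:compact} or \ref{ass:gauss}. If the parameter is held at $\phi_*+\delta\in\Phi$, then
\[
\limsup_{t\to\infty}|\E H_t+J\delta|\le C|\delta|^2,
\]
where $C$ does not depend on $\delta$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lin}.\end{proof}

\paragraph{Stability thresholds.} Call the family \emph{identifiable} if every $\delta\ne0$ satisfies $\delta\cdot\sigma\ne0$ or $[\delta\cdot r,\delta\cdot r]>0$. This excludes only the directions that change neither the filter nor the backward kernel to first order. Call $J$ \emph{positive} if $\delta^\top J\delta>0$ for all $\delta\ne0$. The eigenvalues of a positive $J$ have positive real parts, and this remains true after any fixed symmetric positive definite preconditioning.

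\begin{theorem}[Stability]\label{th:stable}
Under the assumptions of Proposition~\ref{prop:lin}, let the family be identifiable. Then $J$ is positive in each of the following cases.
\begin{itemize}
\item[(i)] The potential does not depend on $\phi$, and
\begin{equation}\label{eq:C1}
(1+\kappa)^2\rho^{2(k-1)}<4(1+\kappa-\rho^2).
\end{equation}
\item[(ii)] The potential depends on $\phi$ in any way, and
\begin{equation}\label{eq:C2}
(1+\kappa)(\kappa+\rho^2)\rho^{2(k-1)}<4\kappa.
\end{equation}
\end{itemize}
In particular, $J$ is positive for $\kappa=1$, whatever the model and the depth $k\ge1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:stable}.\end{proof}

\begin{theorem}[Sharpness]\label{th:sharp}
Fix $k\ge1$, $\kappa\in[0,1]$ and $\rho_0\in(0,1)$.
\begin{itemize}
\item[(i)] Suppose that \eqref{eq:C1} is strictly reversed at $\rho_0$. Then there are a linear Gaussian model of dimension $k+1$ with $\rho=\rho_0$, and a finite model with $\rho\le\rho_0$, each carrying an identifiable family with $p=1$, a fixed potential and $J<0$. Both satisfy the assumptions of Proposition~\ref{prop:lin}.
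\item[(ii)] Suppose that \eqref{eq:C2} is strictly reversed at $\rho_0$. If $k=1$, suppose also that $2\kappa\le\rho_0(\kappa+\rho_0^2)$. Then the same holds with a potential that depends on $\phi$.
\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{sec:examples}.\end{proof}

For the original update, \eqref{eq:C1} becomes $\rho^{2(k-1)}<4(1-\rho^2)$. One step suffices below $\rho=\sqrt3/2$. As $\rho\to1$, the required depth is asymptotic to
\[
\frac{1}{2(1-\rho)}\log\frac1{1-\rho};
\]
see Table~\ref{tab:depth}. For illustration, take the variances $\Sigma_x=0.1I$ and $\Sigma_y=0.25I$ listed by \citet[Appendix~E.1]{source}, with $G=I$ and any $\|F\|<1$. Then $P\preceq\Sigma_y$, so $\rho^2\le5/7<3/4$, and one step is enough for the recurrent map.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\rho$ & $0.8$ & $0.9$ & $0.95$ & $0.99$ & $0.999$\\
\midrule
$\kappa=0$, fixed potential & 1 & 3 & 11 & 127 & 2415\\
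$\kappa=0$, trained potential & none & none & none & none & none\\
$\kappa=1$, either case & 1 & 1 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\caption{The least depth that is stable for all identifiable exact families and all models with the given $\rho$.}
\label{tab:depth}
\end{table}

The cause of the instability can be read from \eqref{eq:J}. At $\kappa=0$, an error $f$ in the filter is seen only through $[f,f]=\|f\|^2-\|Bf\|^2$. The errors that are passed on most strongly are thus the least visible ones. A trained potential can hide an error completely, because $Q_t$ is unchanged when $q_{t-1}$ is multiplied and $\psi$ is divided by the same function of $x$. The terminal term measures the filter error directly. Its full weight is needed: at $\rho=1$, condition \eqref{eq:C1} reads $(1-\kappa)^2<0$, so for every $\kappa<1$ and every $k$ some model is unstable.

\section{Convergence of the Monte Carlo algorithm}

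At each time, draw $N$ independent points from $q_t$, with empirical measure $\hat q_t$, and set
\[
\hat Q_t(x',\mathrm dx)\propto\hat q_{t-1}(\mathrm dx)\psi^{\phi_t}(x,x').
\]
Take all expectations and covariances in \eqref{eq:rec} under $\hat q_t$ and $\hat Q_t$, leaving the densities inside the logarithms unchanged. Only the values of $h_t$ and $u_t$ at the sample points are needed. For $\kappa=0$ this is RMCVI with its control variates and without backward subsampling. We write $N=\infty$ for the exact recursions, and use the step sizes
\[
\gamma_t=\gamma(1+\gamma t)^{-\nu},\qquad\nu\in[0,1].
\]

\begin{theorem}[Local convergence]\label{th:conv}
Assume \ref{ass:exact} and \ref{ass:compact}, and fix $k$, $\kappa$ and $\nu$. There are positive constants $N_0,r_0,\gamma_0,\zeta_0,\alpha,c,C$ such that each of the following holds with probability at least $1-e^{-c/\gamma}$, whenever $N_0\le N\le\infty$, $a_0\in\As$, $|\phi_1-\phi_*|\le r_0$ and $\gamma\le\gamma_0$.
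\begin{itemize}
\item[(i)] If the eigenvalues of $J$ have positive real parts, then for all $t\ge1$,
\begin{equation}\label{eq:rate}
|\phi_t-\phi_*|+\Big\|\log\frac{q_t}{\pi_t}\Big\|_\infty+\Big\|\log\frac{q_{t-1|t}}{b_{t-1|t}}\Big\|_\infty\le C\exp\Big(-\alpha\sum_{s=1}^{t-1}\gamma_s\Big).
\end{equation}
\item[(ii)] In the situation of (i), let $\nu>0$ and run the algorithm with a perturbed family $(\Am^{\phi,\zeta},\psi^{\phi,\zeta})$. Suppose that it satisfies Assumption~\ref{ass:compact} jointly in $(\phi,\zeta)$ and equals the original family at $\zeta=0$; the constants may depend on it. If $\zeta$ is held fixed with $|\zeta|\le\zeta_0$, then \eqref{eq:rate} holds with $C|\zeta|$ added to its right-hand side.
\item[(iii)] If $p=1$, $J<0$ and $\phi_1\neq\phi_*$, then $|\phi_t-\phi_*|>2r_0$ for some $t$. In this case $\gamma_0$ may depend on $\phi_1$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

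By Theorem~\ref{th:stable}, parts (i) and (ii) apply to $\kappa=k=1$ for every identifiable family. By Theorem~\ref{th:sharp}, part (iii) occurs beyond the thresholds, however large $N$ is. There is no asymptotic Monte Carlo bias in (i) because, at the exact solution, the second argument of each covariance in \eqref{eq:rec} is constant in the integration variable. The sampling error is therefore proportional to the current error.

\section{Examples}\label{sec:examples}

The two constructions below prove Theorem~\ref{th:sharp}. We write $\rho$ for $\rho_0$.

\subsection{Linear Gaussian model}

Let $e_0,\dots,e_k$ be the standard basis of $\R^{k+1}$. For $\tau\in[0,1]$, define $V$ by
\[
Ve_0=0,\qquad Ve_j=e_{j+1}\quad(1\le j<k),\qquad Ve_k=\sqrt{1-\tau^2}\,e_0+\tau e_1.
\]
The images of $e_1,\dots,e_k$ are orthonormal, so $V^\top V=I-e_0e_0^\top$. For $1<\beta<\rho^{-2}$, take
\[
F=\sqrt\beta\rho V,\qquad\Sigma_x=\beta(I-\rho^2VV^\top),\qquad G=I,\qquad\Sigma_y=\tfrac{\beta}{\beta-1}I.
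\]
Then $P=I$ and $P_-=\beta I$ solve the Riccati equation, and the maximal correlation is $\rho$. The backward kernel has covariance $M=I-\rho^2V^\top V$. Set $W=\rho V/\sqrt\beta$ and, for vectors $z$ and $r$,
\[
q(a,\cdot)=\Nn(a,I),\qquad\Am^\phi(a,y)=Wa+(1-\beta^{-1})y+\phi(I-W)z,\qquad\psi^\phi(x,x')=m(x,x')e^{\phi\,r\cdot x}.
\]
This is the Kalman filter with one trainable bias, and it is exact at $\phi_*=0$. All scores are affine in $x$. Identifying them with their slopes, the full score is $z$, and the truncated score is $v=z-w$ with $w=W^kz$. Hence
\begin{equation}\label{eq:Jgauss}
J=(v+r)^\top M(z+r)+\kappa\,v^\top z.
\end{equation}
Put $\omega=(\rho/\sqrt\beta)^k$ and $z=\frac12\omega\sqrt{1-\tau^2}\,e_0+e_1$, so that $w=\omega(\sqrt{1-\tau^2}\,e_0+\tau e_1)$. The family is identifiable since $z\ne0$. By continuity as $\beta\downarrow1$, it suffices to make \eqref{eq:Jgauss} negative at $\omega=\rho^k$.

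\paragraph{Fixed potential.} Let $r=0$ and $b=1+\kappa-\rho^2$. Then $J=b(1-\omega\tau)-\frac14(1+\kappa)\omega^2(1-\tau^2)$. The choice $\tau=2b/\{(1+\kappa)\omega\}$ gives
\[
J=\frac{b\rho^2}{1+\kappa}-\frac{(1+\kappa)\rho^{2k}}4,
\]
which is negative when \eqref{eq:C1} is strictly reversed. In that case $b<(1+\kappa)^2/4\le(1+\kappa)/2$, so $b<\rho^2$. Hence $\tau^2<b/\rho^2<1$, and the choice is admissible.

\paragraph{Trained potential.} Let $r=w/2-z$. Then
\[
J=-\tfrac14w^\top Mw+\kappa\,v^\top z=\kappa(1-\omega\tau)+\tfrac14(\kappa+\rho^2)\omega^2\tau^2-\tfrac14(1+\kappa)\omega^2.
\]
The choice $\tau=2\kappa/\{(\kappa+\rho^2)\omega\}$ gives
\[
J=\frac{\kappa\rho^2}{\kappa+\rho^2}-\frac{(1+\kappa)\rho^{2k}}4,
\]
which is negative when \eqref{eq:C2} is strictly reversed. For $k=1$, the bound $\tau\le1$ is assumed. For $k\ge2$, it follows from $(\kappa+\rho^2)\rho^k\ge(\kappa+\rho^2)\rho^{2k-2}>4\kappa/(1+\kappa)\ge2\kappa$.

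\begin{remark}[Every step size is unstable]\label{rem:direct}
In this example the exact recursions can be solved. Let $a_t-c_t$ be the mean computed from $a_0$ with $\phi=0$. The kernel $Q_t$ is the corresponding exact kernel translated by $M(c_{t-1}+\phi_tr)$. By induction, $h_t$ is the log-density of $\Nn(a_t-c_t,I)$ up to a constant, and $u_t$ is a constant function. For $t>k$,
\[
c_t=Wc_{t-1}+\phi_t(I-W)z,\qquad H_t=-(v+r)^\top M(c_{t-1}+\phi_tr)-v^\top c_t+(1-\kappa)v^\top c_{t-1}.
\]
Substituting $\phi_t=\lambda^t$ and $c_t=\lambda^{t+1}(\lambda I-W)^{-1}(I-W)z$ gives $H_t=-j(\lambda)\lambda^t$, where $j$ is bounded and continuous on $[1,\infty)$ and $j(1)=J$. If $J<0$, the equation $\lambda-1+\gamma j(\lambda)=0$ has a root $\lambda>1$. The algorithm thus has an exponentially growing mode for every constant step $\gamma>0$.
\end{remark}

\begin{remark}[Parameter sharing is not the cause]
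Take $\kappa=\tau=0$ and $r=-e_1$, and give $\Am$ and $\psi$ separate scalar parameters. Then
\[
J=\begin{pmatrix}1-\rho^2-\omega^2/4&-(1-\rho^2)\\-(1-\rho^2)&1-\rho^2\end{pmatrix},\qquad\det J=-\tfrac14(1-\rho^2)\omega^2<0.
\]
There is a negative eigenvalue for every $k$, every $\rho\in(0,1)$ and every pair of positive learning rates.
\end{remark}

\begin{remark}[The readout must be fixed]\label{rem:readout}
Take $r=0$ and replace $q_t$ by $\Nn(a_t+\phi(w/2-z),I)$. The full and truncated scores become $w/2$ and $-w/2$. The calculation of Remark~\ref{rem:direct} then gives $j(1)=-\frac14w^\top(M+\kappa I)w$, which is negative for every $\kappa$ and $k$.
\end{remark}

\subsection{Finite hidden Markov model}

Choose $V$, $z$ and $r$ as above, so that \eqref{eq:Jgauss} is negative at $\beta=1$. It stays negative when $\rho$ is replaced in $W$ and $M$ by a slightly smaller $\rho'$. Let $(X_0,X_1)$ be jointly Gaussian, with standard marginals and $\E[X_1X_0^\top]=\rho'V$. On centred functions in $L^2(\Nn(0,I))$, the operator $\bar Bf=\E[f(X_0)\mid X_1=\cdot\,]$ has norm $\rho'$. It acts on the slopes of linear functions as $\rho'V$.

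Take increasing finite partitions of $\R^{k+1}$ into cells of positive measure, generating the Borel sets. Let $\Pi_n$ be the associated conditional expectations. Consider the stationary chain on the $n$th partition whose consecutive states are distributed as the cells of $(X_0,X_1)$. Its transition matrix $m$ is positive. Its backward operator $\bar B_n=\Pi_n\bar B\Pi_n$ has norm at most $\rho'$ and converges strongly to $\bar B$. Regard $z$ and $r$ as linear functions, put $z_n=\Pi_nz$ and $r_n=\Pi_nr$, and define
\[
q(a,\cdot)\propto e^a,\qquad\Am^\phi(a,y)=\log\Big(g(\cdot,y)\sum_xe^{a(x)}m(x,\cdot)\Big)+\phi(I-\bar B_n)z_n,\qquad\psi^\phi(x,x')=m(x,x')e^{\phi r_n(x)}.
\]
Here $a$ is taken modulo constants, the observations take values in the same set of cells, and $g(x,y)\propto1+\iota\mathbf 1\{x=y\}$. Assumptions~\ref{ass:exact} and~\ref{ass:compact} hold.

For $\iota=0$, the operator $T$ acts on functions of $X_0$ as $\bar B_n$. With $v_n=z_n-\bar B_n^kz_n$,
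\[
J=\langle v_n+r_n,z_n+r_n\rangle-\langle\bar B_n(v_n+r_n),\bar B_n(z_n+r_n)\rangle+\kappa\langle v_n,z_n\rangle.
\]
This converges to the negative Gaussian value, so we may fix $n$ with $J<0$. As $\iota\to0$, the filters converge to the stationary law uniformly in the observations, by contraction of the recurrence. The series defining the scores converge uniformly. Hence $J$, $\|\sigma\|$ and the maximal correlation are continuous at $\iota=0$, and any small $\iota>0$ gives the required model. This completes the proof of Theorem~\ref{th:sharp}.

\section{Conclusion}

We determined the truncation depth at which online variational learning is locally stable for all exact families, in terms of a single correlation coefficient of the model. For the original update this depth can be large or infinite. Keeping the terminal term reduces it to one, and the Monte Carlo algorithm then converges with a fixed sample size. Far from an exact family, the modified update need not share the stationary points of the COLBO, and the same is already true of the truncated original. That regime, global convergence and joint learning of the model parameter remain open.

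\appendix

\section{Proof of Proposition \ref{prop:lin}}\label{app:lin}

We first prove a pathwise expansion in the compact setting, allowing both changing parameters and sampling. Write $\delta_t=\phi_t-\phi_*$ and
\[
\eta_t=\sup\{|(\hat q_t-q_t)f|:\Lip(f)\le1\},
\]
with $\eta_t=0$ if $N=\infty$. For $\lambda\in(0,1)$, set
\[
\epsilon_t=\max\Big(\lambda^t,\ \max_{1\le s\le t}\lambda^{t-s}|\delta_s|\Big),\qquad\bar\eta_t=\sum_{s=0}^t\lambda^{t-s}\eta_s.
\]

\begin{lemma}\label{lem:exp}
Assume \ref{ass:exact} and \ref{ass:compact}. There are $\lambda\in(0,1)$, $C<\infty$, and $\Yf_t$-measurable matrices $L_{t,j}$, stationary in $t$, with $\|L_{t,j}\|\le C\lambda^{2j}$ and $\E\sum_{j\ge0}L_{t,j}=J$, such that
\[
\Big|H_t+\sum_{j=0}^{t-1}L_{t,j}\delta_{t-j}\Big|\le C\epsilon_t(\epsilon_t+\bar\eta_t)
\]
for every sequence $(\phi_t)$ in $\Phi$ and every realization of the samples. Moreover, $\log(q_t/\pi_t)$ and $\log(q_{t-1|t}/b_{t-1|t})$ are bounded in absolute value by $C\epsilon_t$.
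\end{lemma}

\begin{proof}
Since $\log\psi^\phi$ is bounded, there is $\lambda_0<1$ bounding both $\|\partial_a\Am\|$ and the Dobrushin coefficients of all the kernels $B_t$, $Q_t$ and $\hat Q_t$. Fix $\lambda$ with $\lambda_0<\lambda^2<1$. Each of the sequences $y_t=\epsilon_t$, $\epsilon_t^2$ and $\epsilon_t\bar\eta_t$ is bounded and satisfies $y_{t-1}\le\lambda^{-2}y_t$. For any of them,
\begin{equation}\label{eq:sum}
x_0=O(y_0)\ \text{ and }\ x_t\le\lambda_0x_{t-1}+O(y_t)\quad\Longrightarrow\quad x_t=O(y_t).
\end{equation}
All implied constants are deterministic. Steps 1--5 concern the exact recursions.

\emph{Step 1: scores at $\phi_*$.} The stationary solution $a_t^*$ exists by contraction. Both $q(a_t^*,\cdot)$ and $\pi_t$ obey the Bayes recursion. When $\log m$ is bounded, this recursion forgets its initial law geometrically, uniformly in the observations \citep[Section~4.3]{cmr}. Hence $q(a_t^*,\cdot)=\pi_t$. Set
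\[
\sigma_{t,j}=\partial_a\log q(a_t^*,\cdot)D_t^*\cdots D_{t-j+1}^*E_{t-j}^*=O(\lambda_0^j),\qquad v_t=\sum_{j<k}\sigma_{t,j}.
\]
In this appendix, subscripts on $\sigma$ and $v$ refer to time, and $r$ is the function $\nabla_\phi\log\psi^{\phi_*}$. Take logarithms in Assumption~\ref{ass:exact} and differentiate in $a$ at $a_{t-1}^*$. This shows that $\sigma_{t,j}$ and $B_t\sigma_{t-1,j-1}$ differ by a constant. Since $\pi_t\sigma_{t,j}=0$,
\[
\sigma_{t,j}=B_t\sigma_{t-1,j-1}-\pi_tB_t\sigma_{t-1,j-1}.
\]
Consequently $\sigma_{0,j}(X_0)=T^j\sigma$, $\sum_j\sigma_{0,j}(X_0)=z$ and $v_0(X_0)=v$.

\emph{Step 2: the recurrent state.} We have $\|a_t-a_t^*\|\le\lambda_0\|a_{t-1}-a_{t-1}^*\|+C|\delta_t|$, so $a_t-a_t^*=O(\epsilon_t)$. Taylor's formula then gives
\[
a_t-a_t^*=D_t^*(a_{t-1}-a_{t-1}^*)+E_t^*\delta_t+O(\epsilon_t^2).
\]
Iterate this relation, using \eqref{eq:sum} and $\epsilon_0=1$, and compare \eqref{eq:score} with $v_t$ term by term. In Lipschitz norm,
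\begin{equation}\label{eq:first}
\log\frac{q_t}{\pi_t}=\sum_{j<t}\sigma_{t,j}\cdot\delta_{t-j}+O(\epsilon_t^2),\qquad S_t=v_t+O(\epsilon_t).
\end{equation}
The function $\Lambda_t=\log(q_{t-1|t}/b_{t-1|t})$ is the sum of $\log(q_{t-1}/\pi_{t-1})$, $\log(\psi^{\phi_t}/m)$ and a normalizing function of $x'$. Hence $\Lambda_t=O(\epsilon_t)$ in Lipschitz norm. In particular, $q_t-\pi_t$ and $Q_t-B_t$ are $O(\epsilon_t)$ in total variation.

\emph{Step 3: the function $h_t$ is exact to first order.} Let $d_t=\log\pi_t-h_t$. By Bayes' formula,
\begin{equation}\label{eq:adv}
h_{t-1}(x)+\ell_t(x,x')=\log\pi_t(x')-d_{t-1}(x)-\Lambda_t(x',x)+\text{const}.
\end{equation}
Thus $d_t=Q_t(d_{t-1}+\Lambda_t)+\text{const}$. Since $Q_t\Lambda_t=Q_t(\Lambda_t+e^{-\Lambda_t}-1)=O(\epsilon_t^2)$, \eqref{eq:sum} gives $\osc d_t=O(\epsilon_t^2)$.

\emph{Step 4: the increment.} Define the matrices and matrix-valued functions
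\[
G_{t,j}=\Cov_{\pi_t}(v_t,\sigma_{t,j}),\qquad K_{t,0}=\Cov_{B_t}(v_{t-1}+r,r),\qquad K_{t,j}=\Cov_{B_t}(v_{t-1}+r,\sigma_{t-1,j-1})\quad(j\ge1),
\]
and $G_{t,-1}=0$. They are $O(\lambda_0^j)$. By \eqref{eq:adv}, $u_t=Q_tu_{t-1}-n_t$ with $n_t$ as below. Steps 2 and 3 give
\begin{align*}
n_t&=\Cov_{Q_t}\big(S_{t-1}+\nabla_\phi\log\psi^{\phi_t},\,d_{t-1}+\Lambda_t\big)=\sum_{j<t}K_{t,j}\delta_{t-j}+O(\epsilon_t^2),\\
\Gamma_t&=-\Cov_{q_t}\big(S_t,\,d_t+\log(q_t/\pi_t)\big)=-\sum_{j<t}G_{t,j}\delta_{t-j}+O(\epsilon_t^2).
\end{align*}
By \eqref{eq:sum}, $\osc u_t=O(\epsilon_t)$. Therefore
\[
u_t=B_tu_{t-1}-\sum_{j<t}K_{t,j}\delta_{t-j}+O(\epsilon_t^2).
\]
Dropping the remainders in this recursion changes $u_t$ by $O(\epsilon_t^2)$ in oscillation. Now
\begin{equation}\label{eq:dU}
U_t-U_{t-1}=(q_tQ_t-q_{t-1})u_{t-1}-q_tn_t,
\end{equation}
and the signed measure in the first term annihilates constants. Replacing $q$ and $Q$ by $\pi$ and $B$ in \eqref{eq:dU} costs $O(\epsilon_t^2)$. This proves the expansion for $N=\infty$, with
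\begin{equation}\label{eq:L}
L_{t,j}=\pi_tK_{t,j}+(\pi_tB_t-\pi_{t-1})\sum_{l=1}^jB_{t-1}\cdots B_{t-l+1}K_{t-l,j-l}+G_{t,j}-(1-\kappa)G_{t-1,j-1}.
\end{equation}
Contraction of oscillations gives $\|L_{t,j}\|\le C(j+1)\lambda_0^j\le C'\lambda^{2j}$.

\emph{Step 5: the mean.} The measure $\pi_tB_t$ is the law of $X_{t-1}$ given $\Yf_t$, so its conditional expectation given $\Yf_{t-1}$ is $\pi_{t-1}$. The sum over $l$ in \eqref{eq:L} is a $\Yf_{t-1}$-measurable function. The second term of \eqref{eq:L} therefore has mean zero. After summation over $j$, Step 1 shows that the mean of the first term is the first term of \eqref{eq:J}. By stationarity, the mean of the last two terms is the second term of \eqref{eq:J}.

\emph{Step 6: sampling.} Denote the Monte Carlo quantities by hats. The recursions define them on all of $\Xs$, and we compare them with the exact quantities along the same sequence $(\phi_t)$. At a fixed $x'$, write $\psi=\psi^{\phi_t}(\cdot,x')$. Then
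\[
(\hat Q_t-Q_t)f=\frac{(\hat q_{t-1}-q_{t-1})\{\psi(f-Q_tf)\}}{\hat q_{t-1}\psi}=O(\eta_{t-1}\Lip f).
\]
The densities $q_{t-1|t}$ are bounded in Lipschitz norm, so $\Lip(Q_tf)\le C\osc f$ for functions $f$ on $\Xs$. With Step 2, it follows that $d_t$, $\Lambda_t$, $n_t$, $u_t$ and $Q_tu_{t-1}$ have Lipschitz constants $O(\epsilon_t)$. From
\[
\hat d_t-d_t=\hat Q_t(\hat d_{t-1}-d_{t-1})+(\hat Q_t-Q_t)(d_{t-1}+\Lambda_t)
\]
and \eqref{eq:sum}, we get $\osc(\hat d_t-d_t)=O(\epsilon_t\bar\eta_t)$. The covariance formulas of Step 4 then show that $\hat n_t-n_t$ and $\hat\Gamma_t-\Gamma_t$ are uniformly $O(\epsilon_t\bar\eta_t)$. Next,
\[
\hat u_t-u_t=\hat Q_t(\hat u_{t-1}-u_{t-1})+(\hat Q_t-Q_t)u_{t-1}-(\hat n_t-n_t)
\]
gives $\osc(\hat u_t-u_t)=O(\epsilon_t\bar\eta_t)$. Finally, \eqref{eq:dU} also holds with hats. Removing them first from the functions and then from the measures changes it by $O(\epsilon_t\bar\eta_t)$.
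\end{proof}

Taking $\delta_t=\delta$ and $N=\infty$ in Lemma~\ref{lem:exp} proves Proposition~\ref{prop:lin} in the compact setting.

\paragraph{The linear Gaussian setting.} Here $\delta_t=\delta$ and $\epsilon_t\le\max(|\delta|,\lambda^t)$ are deterministic. The functions $\sigma_{t,j}$, $S_t$, $\Lambda_t$, $d_t$, $n_t$ and $u_t$ are random polynomials of degree at most four. Read $f=O(y)$ as saying that every coefficient of $f$ has $L^l$ norm at most $C_ly$, for every $l<\infty$. Read $\osc$ as the size of the nonconstant coefficients. By H\"older's inequality, these bounds can be multiplied. We check the estimates on which Steps 1--5 rest.

Choose coordinates with $P=I$, so that $P_-\succeq I$. The matrix $W=P_-^{-1}F$ then has norm at most $\rho$. At $\phi_*$, the mean recursion has matrix $W$, the covariance recursion has derivative $\Sigma\mapsto W\Sigma W^\top$, and the backward gain is $W^\top$. Fix $\lambda_0\in(\rho,1)$. Near $(\phi_*,P)$, all three have norm at most $(\rho+\lambda_0)/2$.

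First, $q(a_t^*,\cdot)$ is the steady-state Kalman filter $\pi_t$. Applying contraction to the covariance and then to the mean gives $a_t-a_t^*=O(\epsilon_t)$. The matrices $D_t^*$ are block triangular, with the above contractions on the diagonal and an $O(1)$ off-diagonal block. Products of $j$ of them are thus $O(\lambda_0^j)$. The derivatives of $\Am$ are affine in the mean and in $Y_t$, so \eqref{eq:first} follows.

Second, $Q_t\cdots Q_{s+1}(x',\cdot)$ is Gaussian, with bounded covariance and mean $O(1)+O(\lambda_0^{t-s})x'$. It therefore multiplies the size of the nonconstant coefficients by $O(\lambda_0^{t-s})$, and the same holds for $B_t\cdots B_{s+1}$. After unrolling the recursions, this replaces each use of \eqref{eq:sum}.

Third, Gaussian moments are polynomials in the mean and covariance. Hence $q_t-\pi_t$ and $Q_t-B_t$ multiply these sizes by $O(\epsilon_t)$. The formula for the Kullback--Leibler divergence between Gaussian laws gives $Q_t\Lambda_t=O(\epsilon_t^2)$.

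Steps 1--5 now yield the same expansion with an $L^1$ remainder of order $\epsilon_t^2$. Taking expectations completes the proof. \qed

\section{Proof of Theorem \ref{th:stable}}\label{app:stable}

Fix $\delta\ne0$, and write $z$ and $r$ for the scalar variables $\delta\cdot z$ and $\delta\cdot r$. Since $\delta\cdot\sigma=(I-T)z$, identifiability gives $z\ne0$ or $[r,r]>0$. Let $w=T^kz$. By \eqref{eq:J} and \eqref{eq:TB},
\begin{equation}\label{eq:form}
\delta^\top J\delta=[z-w+r,z+r]+\kappa\langle z-w,z\rangle,\qquad\|w\|\le\rho^{k-1}\|Bz\|.
\end{equation}
On $\Hs$ we have $[f,f']=\langle f,f'\rangle-\langle Bf,Bf'\rangle$ and $0\preceq B^*B\preceq\rho^2I$.

\paragraph{Case (i).} Here $r=0$. Put $A=(1+\kappa)I-B^*B$, so that $\delta^\top J\delta=\langle z-w,Az\rangle$. We have
\[
\langle w,Az\rangle\le\frac{\|Az\|^2}{1+\kappa}+\frac{1+\kappa}4\|w\|^2,\qquad A-\frac{A^2}{1+\kappa}=\frac{A\,B^*B}{1+\kappa}\succeq\frac{1+\kappa-\rho^2}{1+\kappa}B^*B.
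\]
Together with \eqref{eq:form}, these give
\[
\delta^\top J\delta\ge\Big(\frac{1+\kappa-\rho^2}{1+\kappa}-\frac{(1+\kappa)\rho^{2(k-1)}}4\Big)\|Bz\|^2.
\]
Under \eqref{eq:C1}, this is positive if $Bz\ne0$. If $Bz=0$, then $w=0$ and $\delta^\top J\delta=(1+\kappa)\|z\|^2>0$.

\paragraph{Case (ii).} Condition \eqref{eq:C2} implies $\kappa>0$. Put $y=z-w/2$. Each term of \eqref{eq:form} is a difference of squares, so
\[
\delta^\top J\delta=[y+r,y+r]+\kappa\|y\|^2+\frac14\|Bw\|^2-\frac{1+\kappa}4\|w\|^2.
\]
Since $Bz=By+Bw/2$, the Cauchy--Schwarz inequality gives
\[
\|Bz\|^2\le\Big(\rho\|y\|+\frac12\|Bw\|\Big)^2\le\frac{\kappa+\rho^2}\kappa\Big(\kappa\|y\|^2+\frac14\|Bw\|^2\Big).
\]
Consequently
\[
\delta^\top J\delta\ge\Big(\frac\kappa{\kappa+\rho^2}-\frac{(1+\kappa)\rho^{2(k-1)}}4\Big)\|Bz\|^2.
\]
Under \eqref{eq:C2}, this is positive if $Bz\ne0$. If $Bz=0$, then $w=0$ and $\delta^\top J\delta=[z+r,z+r]+\kappa\|z\|^2$, which is positive by identifiability.

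For $\kappa=1$, condition \eqref{eq:C2} reads $(1+\rho^2)\rho^{2(k-1)}<2$. This holds because $\rho<1$. \qed

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}

We prove (i) and (ii) together, taking $\zeta=0$ in (i) and (iii). Applying Lemma~\ref{lem:exp} to the pair $(\phi,\zeta)$ adds $C|\zeta|$ to each of its estimates. In (i) and (ii), Lyapunov's theorem provides an inner product on $\R^p$ and $\alpha>0$ such that $\langle\delta,J\delta\rangle\ge5\alpha|\delta|^2$. We use this norm, which changes only constants. In (iii), set $\alpha=|J|/8$. If the iterates leave $\Phi$, we stop the algorithm and set all later $\eta_t$ to zero.

\paragraph{Slow variation.} Let $R_t=|\delta_t|+\lambda^{t/2}+|\zeta|$. Suppose that $R_{s+1}\ge\lambda R_s$ for $1\le s<t$. Then $\epsilon_t\le R_t$, and Lemma~\ref{lem:exp} gives $|\delta_{t+1}-\delta_t|\le C\gamma_tR_t$. Hence
\[
(\sqrt\lambda-C\gamma)R_t\le R_{t+1}\le(1+C\gamma)R_t.
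\]
For small $\gamma$, these bounds hold by induction until the iterates leave $\Phi$. They imply $|\delta_t-\delta_{t-j}|\le C\gamma j\lambda^{-j}R_t$. With $L_t=\sum_{j\ge0}L_{t,j}$ and $\|L_{t,j}\|\le C\lambda^{2j}$, we obtain
\begin{equation}\label{eq:one}
|H_t+L_t\delta_t|\le C_1\big\{(\gamma+R_t+\bar\eta_t)R_t+|\zeta|\big\}.
\end{equation}

\paragraph{Averaging over a block.} Let $\Ff_t$ be generated by the states, observations and samples up to time $t$. For a block length $n$, define the bounded variable
\[
\chi_t=\Big\|\frac1n\sum_{s=t}^{t+n-1}L_s-J\Big\|+\frac{2C_1}n\sum_{s=t}^{t+n-1}\bar\eta_s.
\]
We claim that $n$ and $N_0$ can be chosen so that
\begin{equation}\label{eq:chi}
\E[\chi_t\mid\Ff_{t-1}]\le\alpha\qquad\text{for all }t\ge1\text{ and }N\ge N_0.
\end{equation}

Since $m$ is bounded below, the SSM is ergodic. By the ergodic theorem, the first term of $\chi_t$ has expectation tending to zero as $n\to\infty$. Moreover, given $\Ff_{t-1}$, the SSM can be coupled with a stationary copy so that the two agree after a time with a uniform geometric tail. Changing the observations before time $s-l$ changes $L_s$ by an amount that tends to zero uniformly as $l\to\infty$. Indeed, the series defining $L_s$ converges uniformly, each term \eqref{eq:L} depends only on finitely many recent observations and states $a^*$, it is Lipschitz in those states, and the recurrence is contractive. The conditional and unconditional expectations of the first term therefore differ by $o(1)$ as $n\to\infty$, uniformly.

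For the second term, partition $\Xs$ into $K$ cells of diameter at most $\iota$. Given $q_s$ and the past, the expectation of $\eta_s$ is at most $2\iota+\operatorname{diam}(\Xs)\sqrt{K/N}$. It is thus bounded by a deterministic $\eta(N)$ that tends to zero. The conditional expectation of the second term is at most $C(\eta(N)+1/n)$. This proves \eqref{eq:chi}.

Fix this $n$. For small $\gamma$ and $t\le s\le t+n$, we have $R_s\le2R_t$, $|\delta_s-\delta_t|\le Cn\gamma R_t$ and $0\le\gamma_t-\gamma_s\le n\gamma\gamma_t$. Summing \eqref{eq:one} over the block gives
\begin{equation}\label{eq:block}
|\delta_{t+n}-(I-n\gamma_tJ)\delta_t|\le n\gamma_t\big\{\big(\chi_t+C_2(n\gamma+R_t)\big)R_t+C_2|\zeta|\big\}.
\end{equation}
Choose $r_0$ and $\gamma_0$ so that $C_2(n\gamma_0+8r_0)\le\alpha$ and the closed ball of radius $16r_0$ around $\phi_*$ lies in $\Phi$. A block that starts with $R_t\le8r_0$ then stays in $\Phi$.

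\paragraph{Control of the fluctuations.} For a deterministic $t_0$, put $t_i=t_0+in$ and
\[
Z_j=\sup_{l\ge j}\sum_{i=j}^{l-1}(\chi_{t_i}-2\alpha).
\]
By \eqref{eq:chi} and Hoeffding's lemma, there is $c_1>0$ such that the exponential of $c_1$ times this sum is a supermartingale in $l$. The maximal inequality gives $\mathbb P(Z_j>x)\le e^{-c_1x}$. Hence the event $\Omega_j=\{2n\gamma_{t_j}Z_j\le\log2\}$ fails with probability at most $e^{-c_2/\gamma_{t_j}}$. If $\nu>0$, these probabilities sum to at most $C\gamma^{-1}e^{-c_2/(2\gamma)}$, which is at most $e^{-c/\gamma}$ for small $c$ and $\gamma$. Since the steps are nonincreasing, summation by parts shows that on $\Omega_j$,
\begin{equation}\label{eq:abel}
\sum_{i=j}^{l-1}n\gamma_{t_i}(\chi_{t_i}-2\alpha)\le n\gamma_{t_j}Z_j\le\tfrac12\log2\qquad(l\ge j).
\end{equation}

\paragraph{Parts (i) and (ii).} For small $\gamma$, both $\|I-n\gamma_tJ\|$ and $\lambda^{n/2}$ are at most $1-4\alpha n\gamma_t$. If $R_t\le8r_0$, then \eqref{eq:block} yields
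\[
R_{t+n}\le\exp\{n\gamma_t(\chi_t-3\alpha)\}R_t+Cn\gamma_t|\zeta|.
\]
Choose $t_0$ with $\lambda^{t_0/2}\le r_0/2$. For small $\gamma$ and $\zeta$, the iterates stay in $\Phi$ up to time $t_0$, and $R_{t_0}\le3r_0$. Work on $\Omega_0$ in case (i), and on $\bigcap_j\Omega_j$ in case (ii). Unrolling the last display and using \eqref{eq:abel}, we obtain by induction on $l$
\[
R_{t_l}\le6r_0\exp\Big(-\alpha\sum_{i<l}n\gamma_{t_i}\Big)+2C|\zeta|\sum_{j<l}n\gamma_{t_j}\exp\Big(-\alpha\sum_{j<i<l}n\gamma_{t_i}\Big).
\]
The sum over $j$ is at most $2/\alpha$ for small $\gamma$. For small $\zeta_0$, the right-hand side is thus at most $8r_0$, which closes the induction. Within a block, $R_t$ at most doubles, and $n\gamma_{t_i}$ bounds the sum of the steps. By Lemma~\ref{lem:exp}, the left-hand side of \eqref{eq:rate} is at most $CR_t$. Both claims follow.

\paragraph{Part (iii).} Choose $t_0$ with $\lambda^{t_0/2}\le|\delta_1|/4$, and then $\gamma$ so small that $|\delta_{t_0}|\ge|\delta_1|/2$. If $t\ge t_0$ and $|\delta_1|/4\le|\delta_t|\le2r_0$, then $R_t\le2|\delta_t|$. Since $J=-8\alpha$, \eqref{eq:block} gives, for small $\gamma$,
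\[
|\delta_{t+n}|\ge\{1+n\gamma_t(6\alpha-2\chi_t)\}|\delta_t|\ge\exp\{n\gamma_t(5\alpha-2\chi_t)\}|\delta_t|.
\]
Suppose that $\Omega_0$ occurs and that $|\delta_t|\le2r_0$ for all $t$. By \eqref{eq:abel} and induction,
\[
|\delta_{t_l}|\ge\frac{|\delta_1|}4\exp\Big(\alpha\sum_{i<l}n\gamma_{t_i}\Big).
\]
The right-hand side tends to infinity, a contradiction. \qed

\end{document}
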